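# Near-Optimal Incremental Record Linkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental linkage starts from an optimal clustering of a set of records and repairs it after $k$ records are inserted, deleted, or changed. Gruenheid, Dong, and Srivastava stated that their iterative algorithm, which calls an exact batch solver, does this optimally for correlation clustering. We show that the statement fails on four records, and we replace it by a tight guarantee. For arbitrary similarities in $[0,1]$, a deterministic algorithm with no batch solver achieves ratio $1+\varepsilon$ in time $O(|E|)+2^{O(N)}n$ and moves at most $N$ records, where $N=O\big(\frac{k}{\varepsilon^2}\min\{k,2^{O(1/\varepsilon)}\}\big)$. In comparison, batch clustering is APX-hard and its best known ratio is just below $4/3$. Up to the constants in $N$, the number of moves is optimal unconditionally, and the exponent of the running time is optimal under Gap-ETH.

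## 1. INTRODUCTION

Record linkage partitions a collection of records so that each part describes one entity. A standard way to choose the partition is *correlation clustering* [4], which penalizes dissimilar records placed together and similar records placed apart. Minimizing the penalty is APX-hard [10], and the best known polynomial-time ratio for binary similarities is $4/3-10^{-63}$ [2]. An optimal clustering is thus expensive, and when a few records are updated we would like to keep its quality without paying for it again.

Gruenheid, Dong, and Srivastava [16] proposed the algorithm ITERATIVE for this task. It optimally reclusters the clusters adjacent to the update and moves outward for as long as new clusters appear. Their main theorem derives its optimality from five properties of the objective, and they claim all five for correlation clustering [16, Theorems 3.3 and 3.15, Corollary 3.16]. However, an update can make a distant change worthwhile even though no nearby change helps by itself.

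EXAMPLE 1.1. *Let $\mathrm{sim}(r_1,r_2)=\mathrm{sim}(r_3,r_4)=.9$ and $\mathrm{sim}(r_2,r_3)=1$, and let all other pairs have similarity $0$. The five clusterings of $r_2,r_3,r_4$ have penalties $.9$, $1.1$, $1.1$, $1.9$, and $2.9$. The unique optimum is $\{r_2,r_3\},\{r_4\}$.*

*Now insert $r_1$.* ITERATIVE *makes $r_1$ a singleton and reclusters $r_1,r_2,r_3$. By symmetry, the unique optimum there is $\{r_1\},\{r_2,r_3\}$. No new cluster appears, so the algorithm stops with total penalty $1.8$. The clustering $\{r_1,r_2\},\{r_3,r_4\}$ has penalty $1.2$. As the value $.9$ tends to $1$, the ratio tends to $2$.* □

This leaves two questions. How far must the effect of an update be followed? And does the old optimum let an *efficient* algorithm beat the ratios attainable from scratch? We answer both for an increment of $k$ record updates. Below, $\mathrm{opt}$ is the new optimal penalty and
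$$F_c(k,\varepsilon)=c\cdot\frac{k}{\varepsilon^2}\cdot\min\{k,\,2^{c/\varepsilon}\}.$$

- First, we prove a quantitative substitute for the property that fails in [16]. It shows that reclustering everything within $j$ hops of the increment gives ratio $1+\Theta(1/j)$, regardless of $k$ (Theorem 3.7).
- Second, as our main result, we achieve ratio $1+\varepsilon$ in time $O(|E|+2^{F_c(k,\varepsilon)}n)$ while moving at most $F_c(k,\varepsilon)$ records, for an absolute constant $c$ (Theorem 4.6). For fixed $\varepsilon$, the time is linear when $k=O(1)$ and polynomial when $k=O(\log n)$. Moving no record at all already gives additive error $O(k\sqrt{\mathrm{opt}}+k^2)$ (Theorem 4.1). Both guarantees extend to a non-optimal starting clustering.
- Third, we prove matching lower bounds (Theorem 5.4). For a smaller constant $c$, moving $F_c(k,\varepsilon)$ records is necessary, and Gap-ETH excludes time $2^{F_c(k,\varepsilon)}n^{O(1)}$. Additive error $ck\sqrt{\mathrm{opt}}$ is NP-hard to achieve, even for $k=1$.

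Section 2 states the problem. Section 3 develops the structural results, and Section 4 turns them into efficient algorithms. Section 5 proves the lower bounds, Section 6 reviews related work, and Section 7 concludes.

## 2. PROBLEM STATEMENT

This section fixes the model, which is that of [16], and collects the elementary facts that we use.

### 2.1 Problem definition

A *similarity graph* gives each pair of records a symmetric value $\mathrm{sim}(u,v)\in[0,1]$, with $\mathrm{sim}(u,u)=1$. Its edges are the pairs of distinct records with positive similarity. For a clustering $P$, let $P(u)$ be the cluster of $u$. Summing over unordered pairs, the *penalty* is
$$CC(P)=\sum_{P(u)=P(v)}(1-\mathrm{sim}(u,v))+\sum_{P(u)\ne P(v)}\mathrm{sim}(u,v).$$
The *excess* of $P$ is its penalty minus the lowest penalty of a clustering of the same records.

An *increment* consists of at most $k$ operations `Insert`, `Delete`, and `Change`, where $k\ge1$. We treat a `Change` as deleting a record and inserting a fresh one, so it may alter all similarities of that record.

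DEFINITION 2.1 (INCREMENTAL LINKAGE). *Let $U$, $A$, and $B$ be the disjoint sets of untouched, deleted, and inserted records, with $|A|,|B|\le k$. Given a clustering $L$ of $U\cup A$,* incremental linkage *returns a clustering of $V'=U\cup B$. It* moves at most $N$ records *if the result and $L$ induce the same partition of $U\setminus W$ for some set $W$ with $|W|\le N$.* □

Let $n=|U\cup A\cup B|$, and let $E$ be the edge set on $V'$. Let $\mathrm{opt}$ be the optimal penalty on $V'$ and $\eta$ the excess of $L$. Our guarantees are stated in terms of
$$\Phi=\mathrm{opt}+\eta.$$
In the setting of [16], $L$ is optimal and $\Phi=\mathrm{opt}$. Our algorithms do not need to know $\eta$. Running times count arithmetic operations.

### 2.2 Background

**Gain:** Put $\mathrm{gain}(u,v)=2\,\mathrm{sim}(u,v)-1\in[-1,1]$, and let $\mathrm{gain}(P)$ be the sum over pairs of distinct records that share a cluster. Then $CC(P)$ is the total similarity of all pairs minus $\mathrm{gain}(P)$. Gain is additive over clusters, so discarding whole clusters together with their records never increases the excess. In an optimal clustering $M$, no record benefits from becoming a singleton, so
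$$\sum_{v\in M(u)\setminus\{u\}}\mathrm{sim}(u,v)\ \ge\ \frac{|M(u)|-1}{2}.\tag{1}$$

**Distance:** For clusterings $P,Q$ of the same records, let $d(P,Q)$ count the pairs that are together in exactly one of them. Such a pair contributes $1$ to $CC(P)+CC(Q)$. Hence
$$d(P,Q)=\tfrac12\sum_u|P(u)\triangle Q(u)|\ \le\ CC(P)+CC(Q).\tag{2}$$

**Local penalty:** For $u\in X\subseteq V'$, let
$$e(u,X)=\sum_{v\in X}(1-\mathrm{sim}(u,v))+\sum_{v\in V'\setminus X}\mathrm{sim}(u,v).$$
This is the penalty on the pairs containing $u$ when its cluster is $X$. It is also the $\ell_1$ distance between the similarity vector of $u$ and the indicator vector of $X$. Therefore
$$|e(u,X)-e(u,Y)|\ \le\ |X\triangle Y|\ \le\ e(u,X)+e(u,Y).\tag{3}$$

## 3. LOCAL INCREMENTAL SOLUTION

We first show that a small part of the difference between the old and the new optimum carries almost all of the benefit. We then use this fact to correct ITERATIVE.

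### 3.1 Approximate separability

The *separability* property of [16] concerns a partition of the graph into $G_1,G_2,G_3$ with no edge between $G_1$ and $G_3$. It says that if $G_1\cup G_2$ and $G_2\cup G_3$ each have an optimal clustering that respects the parts, then so does the whole graph. Example 1.1 violates it with the parts $\{r_1\}$, $\{r_2,r_3\}$, $\{r_4\}$. There, two *different* clusters cross the two boundaries, and they are profitable only together.

To obtain a substitute, we compare $L$ with an arbitrary clustering $M$ of $U\cup B$. Let $P$ and $Q$ be the restrictions of $L$ and $M$ to $U$, and let $d=d(P,Q)$. Lemmas 3.2–3.4 put no bound on $|A|$ or $|B|$.

DEFINITION 3.1 (SLOTS AND MOVERS). *Clusters $C\in L$ and $D\in M$ are* matched *if $|C\cap D|>\frac12\max\{|C\cap U|,|D\cap U|\}$. A cluster is matched at most once. A* slot *is a matched pair or an unmatched cluster.*

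*For $u\in U\cup A$, let $\mathrm{old}(u)$ be the slot of $L(u)$. For $u\in U\cup B$, let $\mathrm{new}(u)$ be the slot of $M(u)$. A record is* incident *with whichever of these slots are defined. A* mover *is a record $u\in U$ with $\mathrm{old}(u)\neq\mathrm{new}(u)$.*

*For a slot $b$, let $m_b$ count the incident movers, $t_b$ the incident records of $A\cup B$, and $a_b$ the records of $U$ with old slot $b$.* □

LEMMA 3.2 (SLOT SIZES). *Every mover $u$ has $m_{\mathrm{old}(u)}\le|P(u)|$ and $m_{\mathrm{new}(u)}\le|Q(u)|$. Moreover, $\sum_b m_b^2\le6d$ and $\sum_b a_bm_b\le12d$.* □

PROOF. The first claim is immediate for an unmatched slot. For a matched slot $b=(C,D)$, we have $m_b=|(C\cap U)\setminus D|+|(D\cap U)\setminus C|$. Each term is less than $|C\cap D|$, so $m_b\le\min\{|C\cap U|,|D\cap U|\}$.

The two clusters of a mover $u$ are not matched to each other, so the larger of $P(u)$ and $Q(u)$ has size at least $2|P(u)\cap Q(u)|$. Thus $|P(u)|+|Q(u)|\ge3|P(u)\cap Q(u)|$, which gives $|P(u)|+|Q(u)|\le3|P(u)\triangle Q(u)|$. By (2),
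$$\sum_b m_b^2=\sum_{\text{movers }u}\big(m_{\mathrm{old}(u)}+m_{\mathrm{new}(u)}\big)\le\sum_{\text{movers }u}\big(|P(u)|+|Q(u)|\big)\le6d.$$
Finally, $a_{\mathrm{old}(u)}=|P(u)|$. The value $a_{\mathrm{new}(u)}$ is zero if that slot is unmatched and at most $2|Q(u)|$ otherwise. The same summation gives $\sum_ba_bm_b\le12d$. □

For a set $S$ of movers, the *hybrid* $H_S$ is the following clustering of $U\cup B$. Records of $S\cup B$ go to their new slots, all other records go to their old slots, and records in the same slot form a cluster. Let $s_b$ count the records of $S$ incident with $b$, and put
$$\mathrm{cut}_b(S)=(t_b+s_b)(m_b-s_b).$$

LEMMA 3.3 (EXCHANGE). *If $L$ has excess at most $\eta$, then $CC(H_S)\le CC(M)+\eta+\sum_b\mathrm{cut}_b(S)$.* □

PROOF. Let $H'$ be the clustering of $U\cup A$ that sends $S\cup A$ to their old slots and all other records to their new slots. Let $R$ be the set of movers outside $S$. We compare $CC(H_S)+CC(H')$ with $CC(M)+CC(L)$ pair by pair.

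On pairs that avoid $R$, the clustering $H_S$ agrees with $M$, and $H'$ agrees with $L$. On pairs that avoid $S\cup A\cup B$, the clustering $H_S$ agrees with $L$, and $H'$ agrees with $M$. These pairs contribute nothing to the difference.

Every remaining pair has $u\in S\cup A\cup B$ and $v\in R$. It contributes $\mathrm{gain}(u,v)$ times
$$[\mathrm{old}(u)=\mathrm{old}(v)]+[\mathrm{new}(u)=\mathrm{new}(v)]-[\mathrm{new}(u)=\mathrm{old}(v)]-[\mathrm{old}(u)=\mathrm{new}(v)],$$
where a bracket with an undefined slot is zero. This contribution is at most the number of slots incident with both $u$ and $v$. Summing over the pairs,
$$CC(H_S)+CC(H')\le CC(M)+CC(L)+\sum_b\mathrm{cut}_b(S).$$
The lemma follows because $CC(H')\ge CC(L)-\eta$. □

We now find a small set $S$ with a small cut. Choosing the best of several nested sets is a familiar device [3]. The important point here is that each slot requests only as many further records as it already has, so the sets grow by a constant factor per round however large the clusters are.

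LEMMA 3.4 (APPROXIMATE SEPARABILITY). *For every set $\mathcal B$ of slots and every integer $r\ge1$, there is a set $S$ of movers such that:*

1. *each record of $S$ is incident with a slot of $\mathcal B$;*
2. *each record of $S$ can be reached from $A\cup B$ in at most $r$ steps through $S$, where a step joins two records incident with a common slot;*
3. *$\sum_b(t_b+s_b)\le3^r(|A|+|B|)$, where the sum is over all slots;*
4. *$\sum_{b\in\mathcal B}\mathrm{cut}_b(S)\le12d/r$.* □

PROOF. Let $S_0=\emptyset$, and write $s_b^i$ for the counts of $S_i$. For each $b\in\mathcal B$, select $\min\{t_b+s_b^i,\ m_b-s_b^i\}$ movers incident with $b$ and outside $S_i$. Add all selected movers to $S_i$ to obtain $S_{i+1}$.

Items 1 and 2 hold for $S_i$ whenever $i\le r$. The quantity $\sum_b(t_b+s_b^i)=|A|+|B|+2|S_i|$ bounds the number of movers added in the next round. It therefore at most triples in each round, which gives item 3.

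Fix $b\in\mathcal B$ and $i\ge1$. If $s_b^i=m_b$, then $\mathrm{cut}_b(S_i)=0$. Otherwise, $s_b^1\ge\min\{t_b,m_b\}$ implies $t_b\le s_b^i<m_b$. Both factors of $\mathrm{cut}_b(S_i)$ are then at most $2m_b$, and the smaller is at most $s_b^{i+1}-s_b^i$. In either case,
$$\mathrm{cut}_b(S_i)\le2m_b\,(s_b^{i+1}-s_b^i).$$
Telescoping and Lemma 3.2 give $\sum_{i=1}^r\sum_{b\in\mathcal B}\mathrm{cut}_b(S_i)\le2\sum_bm_b^2\le12d$. Hence one of $S_1,\dots,S_r$ satisfies item 4. □

### 3.2 Releasing damaged clusters

The error in Lemma 3.4 is proportional to $d$. After deletions, $d$ can be much larger than $\Phi$, since the deleted records may be all that held a cluster together. We remove this obstacle first.

DEFINITION 3.5 (RELEASED INSTANCE). *A cluster $C\in L$ is* damaged *if $|C\cap U|<24|C\cap A|$. Let $Z$ be the set of records of $U$ in damaged clusters. Let $L_0$ consist of the undamaged clusters, and let $A_0$ be the set of deleted records in them. Put $U_0=U\setminus Z$ and $B_0=B\cup Z$. The* released instance *is $(U_0,A_0,B_0,L_0)$.* □

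We have $U_0\cup B_0=V'$, $|Z|\le24k$, $|B_0|\le25k$, and $|A_0|+|B_0|\le26k$. The excess of $L_0$ is at most $\eta$.

**Convention:** In the rest of Section 3 and in Section 4.2, $M$ is a fixed optimal clustering of $V'$. The symbols $P,Q,d$ and all slots, movers, and hybrids refer to the released instance.

LEMMA 3.6. *In the released instance, $d\le4\Phi$.* □

PROOF. Apply Lemma 3.3 to $L_0$ and $Q$, with no inserted records and with $S=\emptyset$. The hybrid is $P$. Since no cluster of $L_0$ is damaged, in this application $t_b\le a_b/24$. By Lemma 3.2,
$$CC(P)\le CC(Q)+\eta+\tfrac1{24}\sum_ba_bm_b\le\Phi+d/2.$$
Now (2) and $CC(Q)\le\mathrm{opt}$ give $d\le2\Phi+d/2$. □

### 3.3 Look-ahead algorithm

The algorithm LOOKAHEAD($j$) replaces the stopping rule of ITERATIVE by a fixed radius. It has three steps.

1. Partition $V'$ into *blocks*: the nonempty sets $C\cap U$ for $C\in L$, and a singleton for each inserted record. Two blocks are adjacent if an edge joins them.
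2. Give *level* $0$ to the inserted singletons and to the blocks whose cluster lost a record. The level of any other block is its hop distance from level $0$, possibly infinite. A record has the level of its block.
3. Cluster the records of level at most $j$ optimally, and keep every other block as a cluster.

In Example 1.1, the blocks $\{r_1\}$, $\{r_2,r_3\}$, and $\{r_4\}$ have levels $0$, $1$, and $2$, so LOOKAHEAD(2) finds the optimum.

THEOREM 3.7 (QUALITY OF LOOKAHEAD). *For every increment and every integer $r\ge1$,* LOOKAHEAD($2r+2$) *has penalty at most $(1+48/r)\Phi$. For every $j\ge1$, there are an optimal $L$ and a single insertion on which* LOOKAHEAD($j$) *has ratio at least $1+1/j$.* □

PROOF. *Upper bound:* By (1), each record of a cluster $D\in M$ has at least $(|D|-1)/2$ neighbors in $D$. Any two records of $D$ are therefore adjacent or have a common neighbor. Matched clusters intersect, so the levels of two records of $V'$ incident with a common slot differ by at most $2$. Records of $B_0$ have level $0$. A slot incident with a record of $A_0$ is also incident with a surviving record of level $0$, because its old cluster is undamaged.

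Take $S$ from Lemma 3.4 with $\mathcal B$ the set of all slots. By item 2, its records have level at most $2r$. The old slot of a block of level above $2r+2$ is thus incident with no record of $S\cup B_0$, so the block is a cluster of $H_S$. It follows that the output is no worse than $H_S$. Lemmas 3.3, 3.4, and 3.6 give $CC(H_S)\le\Phi+48\Phi/r$.

*Lower bound:* Take a path $v_1,\dots,v_{2j+1}$ with edges of similarity $1$. It contains $j$ triples of consecutive records with no pair in common, and each triple costs at least $1$. Hence the clusters $\{v_{2i-1},v_{2i}\}$ for $1\le i\le j$, together with $\{v_{2j+1}\}$, are optimal, with penalty $j$.

Insert $v_0$, joined to $v_1$ with similarity $1$. The algorithm pays at least $j$ on $v_0,\dots,v_{2j}$ and pays $1$ for the last edge. The perfect matching of the path pays $j$. □

## 4. EFFICIENT SOLUTION

Like ITERATIVE, LOOKAHEAD may solve an NP-hard problem on most of the graph. This section gives two algorithms that avoid doing so. The first moves no record, and the second chooses a bounded number of records to move.

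### 4.1 Placement algorithm

The algorithm PLACE is a version of the naive baseline in [16]. It removes the deleted records and then treats each $u\in B$ independently. It finds the surviving cluster $C\cap U$ with the largest total gain to $u$, and adds $u$ to it if this gain is positive. Otherwise $u$ becomes a singleton. Given cluster labels and sizes, this takes time linear in $k$ plus the number of edges at inserted records.

THEOREM 4.1 (QUALITY OF PLACE). PLACE *has penalty at most $\Phi+14k\sqrt\Phi+25k^2$.* □

PROOF. Apply Section 3.1 to the original instance, with $M$ optimal. The output agrees with $H_\emptyset$ on $U$. It pays no more than $H_\emptyset$ between $B$ and $U$, and it pays at most $k^2/2$ inside $B$.

Write its penalty as $\Phi+y$; we may assume $y\ge0$. By (2), $d\le2\Phi+y$. By Lemma 3.2, every $m_b$ is at most $\sqrt{6d}$. Lemma 3.3 with $S=\emptyset$ now gives
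$$y\le\frac{k^2}2+2k\sqrt{6(2\Phi+y)}\le\frac{k^2}2+2k\sqrt{12\Phi}+\frac y2+12k^2.$$
Thus $y\le25k^2+4\sqrt{12}\,k\sqrt\Phi$, and $4\sqrt{12}<14$. □

### 4.2 Repair algorithm

The set $S$ of Lemma 3.4 depends on the unknown optimum. We therefore define a score that can be computed from the input and whose highest values cover a suitable $S$.

DEFINITION 4.2 (UNSETTLED RECORDS). *For $u\in U_0$, let $e(u)=e(u,P(u))$. The record is* loose *if $e(u)>|P(u)|/24$ and* tight *otherwise. A cluster $C\in P$ is* weak *if more than $|C|/24$ of its records are loose. A record is* unsettled *if it is loose or lies in a weak cluster. Its* score *is $\omega(u)=|P(u)|+e(u)$.* □

For an integer $N$, the algorithm REPAIR($N$) has three steps.

1. Form the released instance and compute the scores.
2. Let $W$ consist of the $N$ unsettled records of highest score, or of all unsettled records if there are fewer.
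3. Return the best clustering of $V'$ that agrees with $P$ on $U_0\setminus W$.

In Example 1.1, the records $r_2,r_3,r_4$ are loose, with scores $2.9$, $2.9$, and $1.9$. An additional isolated cluster of identical records would contribute nothing to $W$, however large it is.

The analysis rests on two lemmas. The first uses the known principle that optimal clusterings do not split near-cliques; compare the clean clusters of [4] and the atoms of [12].

LEMMA 4.3. *Every mover is unsettled.* □

PROOF. Let $C\in P$ be a cluster that is not weak, and let $K$ be its set of tight records. Put $\xi=|C|/24$, so that $|C\setminus K|\le\xi$. We show that $K$ contains no mover.

Take the records of $K$ out of their clusters in $M$ and make them one new cluster. The gain changes by
$$\sum_{u\in K}\Big(\tfrac12\sum_{v\in K\setminus M(u)}\mathrm{gain}(u,v)-\sum_{v\in M(u)\setminus K}\mathrm{gain}(u,v)\Big),$$
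which is at most $0$ because $M$ is optimal. The term of $u$ is at least
$$\tfrac12|K\setminus M(u)|-\sum_{v\in C}(1-\mathrm{sim}(u,v))+|M(u)\setminus K|-2|C\setminus K|-2\sum_{v\in V'\setminus C}\mathrm{sim}(u,v),$$
and hence at least $\frac12|K\triangle M(u)|-4\xi$. So some $D\in M$ has $|K\triangle D|\le8\xi$. It follows that $|C\triangle D|\le9\xi$ and $|C\cap D|\ge15\xi$.

Suppose that $v\in K\setminus D$. Since $M(v)$ is disjoint from $D$, (3) gives
$$e(v,M(v))\ge|C\cap D|-e(v)\ge14\xi,\qquad e(v,D\cup\{v\})\le|C\triangle D|+e(v)\le10\xi.$$
Moving $v$ to $D$ would improve $M$, a contradiction. Therefore $K\subseteq D$.

Now $|C\cap D|\ge23\xi$, while $|C|=24\xi$ and $|D|\le33\xi$. The cluster of $L_0$ containing $C$ is thus matched with $D$, and no record of $K$ is a mover. □

Put $\lambda=30625$. We have not tried to optimize the constants.

LEMMA 4.4. *For every $\tau>0$, at most $\lambda(k+\Phi/\tau)$ unsettled records have score at least $\tau$.* □

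PROOF. Let $\Lambda$ be the set of loose records with $e(u)>\tau/25$. A loose record has $\omega(u)<25e(u)$, so it belongs to $\Lambda$ if its score is at least $\tau$. A tight unsettled record with score at least $\tau$ lies in a weak cluster $C$ with $|C|\ge24\tau/25$. All loose records of this cluster belong to $\Lambda$, so $|C|<24|C\cap\Lambda|$. The number we must bound is therefore at most $25|\Lambda|$.

Let $z(u)=e(u,M(u))+|P(u)\triangle Q(u)|$. By Lemma 3.6, $\sum_{u\in U_0}z(u)\le2\,\mathrm{opt}+2d\le10\Phi$. Hence at most $500\Phi/\tau$ records of $\Lambda$ have $z(u)\ge e(u)/2$.

Consider any other $u\in\Lambda$. By (3), $e(u)\le z(u)+|M(u)\cap B_0|$, so $e(u)<2|M(u)\cap B_0|$. Since $u$ is loose,
$$|Q(u)|\le|P(u)|+z(u)<24.5\,e(u)<49\,|M(u)\cap B_0|.$$
Summing over the clusters of $M$ that contain such a record shows that there are at most $49|B_0|\le1225k$ such records. The total is at most $25(1225k+500\Phi/\tau)$. □

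PROPOSITION 4.5 (COMPLEXITY OF REPAIR). REPAIR($N$) *moves at most $N+24k$ records and runs in time $O(|E|+3^{N+25k}n)$.* □

PROOF. Only records of $W\cup Z$ are moved. Steps 1 and 2 take time $O(n+|E|)$.

For Step 3, call the $f\le N+25k$ records of $W\cup B_0$ *free*. List the nonempty sets $C\setminus W$ for $C\in P$, followed by $f$ empty sets, as $C_1,\dots,C_p$, where $p\le n$. The feasible clusterings are exactly those obtained by distributing the free records among these sets.

For a set $Y$ of free records, let $\gamma_i(Y)$ be the total gain inside $Y$ and between $Y$ and $C_i$. These values can be tabulated in time $O(|E|+2^fn)$. We then use the standard subset recurrence
$$\mathrm{Best}(i,X)=\max_{Y\subseteq X}\big(\mathrm{Best}(i-1,X\setminus Y)+\gamma_i(Y)\big),$$
where $\mathrm{Best}(0,X)$ is $0$ for $X=\emptyset$ and $-\infty$ otherwise. It finds the best distribution in time $O(3^fn)$. □

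We can now prove the main result.

THEOREM 4.6 (NEAR-OPTIMALITY OF REPAIR). *There is an absolute constant $c$ with the following property. For every $k\ge1$ and $\varepsilon\in(0,1]$, and a suitable $N=N(k,\varepsilon)$,* REPAIR($N$) *returns a clustering of penalty at most $(1+\varepsilon)(\mathrm{opt}+\eta)$. It moves at most $F_c(k,\varepsilon)$ records and runs in time $O(|E|+2^{F_c(k,\varepsilon)}n)$. In particular, it is a $(1+\varepsilon)$-approximation when $L$ is optimal.* □

PROOF. Let $N\ge2\lambda k$ and $\tau^*=2\lambda\Phi/N$. If an unsettled record outside $W$ has score $\tau$, then Lemma 4.4 gives $N+1\le N/2+\lambda\Phi/\tau$, so $\tau<\tau^*$. By Lemma 4.3,
$$\text{every mover with score at least }\tau^*\text{ belongs to }W.\tag{4}$$
Every hybrid $H_S$ with $S\subseteq W$ is feasible in Step 3. We derive two bounds from this.

*First bound:* Scores are at least $1$. If $\tau^*\le1$, then $W$ contains all movers, so $M$ itself is feasible and the output is optimal. Otherwise $\Phi>N/(2\lambda)$. We take $S=\emptyset$, whose total cut is $\sum_bt_bm_b\le26k\sqrt{6d}\le26k\sqrt{24\Phi}$. By Lemma 3.3, in both cases the output has penalty at most
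$$\Big(1+26k\sqrt{48\lambda/N}\Big)\Phi.\tag{5}$$

*Second bound:* For $u\in U_0$, (1) gives
$$|Q(u)|\le|M(u)|\le2\sum_{v\in V'}\mathrm{sim}(u,v)\le2\omega(u).$$
Also $|P(u)|\le\omega(u)$. By Lemma 3.2, $m_b\le2\omega(u)$ for every mover $u$ incident with $b$.

Let $\mathcal B=\{b:m_b>2\tau^*\}$. By (4), every mover incident with a slot of $\mathcal B$ lies in $W$. For any $r\ge1$, the set $S$ of Lemma 3.4 is therefore contained in $W$. Its cut is at most $48\Phi/r$ on the slots of $\mathcal B$. On the other slots it is at most $2\tau^*\sum_b(t_b+s_b)\le2\tau^*\cdot3^r\cdot26k$. By Lemma 3.3, the output has penalty at most
$$\Big(1+\frac{48}r+\frac{104\lambda\,3^rk}N\Big)\Phi.\tag{6}$$

Finally, take $r=\lceil96/\varepsilon\rceil$ and
$$N=\Big\lceil\min\big\{26^2\cdot48\lambda\,k^2/\varepsilon^2,\ \ 208\lambda\,3^rk/\varepsilon\big\}\Big\rceil\ \ge\ 2\lambda k.$$
Then (5) or (6) is at most $(1+\varepsilon)\Phi$. For a large enough absolute constant $c$, we have $2(N+25k)\le F_c(k,\varepsilon)$, and Proposition 4.5 gives the remaining claims. □

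## 5. LOWER BOUNDS

This section shows that both terms of the minimum in $F_c$ are necessary, as is the square-root error of PLACE. The instances use insertions only and start from an optimal clustering.

We reduce from the problem GAP-SAT, which has constants $\nu\ge1$ and $\rho\in(0,1]$. Its input is a CNF formula with $m_0$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs in at most $\nu$ clauses. The formula is promised to be either satisfiable or *far*, meaning that every assignment violates at least $\rho m_0$ clauses. The task is to decide which.

For suitable $\nu$ and $\rho$, GAP-SAT is NP-hard [1, 22]. The hypothesis *Gap-ETH* [14, 20] says that, for suitable $\nu$, $\rho$, and $\zeta>0$, it has no $O(2^{\zeta m_0})$-time algorithm. The hypothesis is usually stated for formulas with linearly many clauses, and the linear-size reduction of [22] gives the bounded-occurrence form.

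### 5.1 A network for the formula

The construction has three parameters: an integer $\sigma\ge1$, a power of four $\ell\ge1$, and a power of two $q$ with $1\le q\le2^\ell$. Define $h$, $\Gamma$, and $m$ by
$$4^h=q^2\ell,\qquad\Gamma=\sigma4^h,\qquad m=\Gamma\ell=\sigma q^2\ell^2.$$
Then $h$ is an integer and $h\le2\ell$. Assume $m\ge m_0$. Take $\lfloor m/m_0\rfloor$ disjoint copies of the formula, and add unit clauses on fresh variables until there are exactly $m$ clauses. If the original formula is far, every assignment now violates at least $\rho m/2$ clauses.

We build a directed graph whose nodes we call *gates* and whose edges we call *wires*. Each wire carries a value in $\{0,1\}$. Each gate $b$ has a weight $w_b$, equal to $1$ unless stated otherwise, and a polynomial $\pi_b$ in the values of its wires.

- There are $\sigma$ *sources*, with $\pi_b=0$. Each has one wire, its *trigger*, leading to the root of its own complete $4$-ary tree of height $h$. Tree wires point away from the root. A tree gate of height $j$ has weight $4^j$, and leaves have height $0$.
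- Each of the $\Gamma$ leaves has a wire to the start of its own *chain*, which is a directed path of $\ell$ further gates.
- Each clause has a gate. It receives one wire $z$ from a chain gate, using a bijection between the $m$ clauses and the $m$ chain gates.
- Each variable has a gate. For each occurrence of the variable, it sends a wire $y$ to the gate of that clause.

At a tree or chain gate, $\pi_b=\sum(x_{\mathrm{in}}-x_{\mathrm{out}})^2$, summed over the outgoing wires. At a clause gate, $\pi_b=(z-\sum y)^2$. At a variable gate, $\pi_b=\sum yy'$, summed over positive occurrences $y$ and negative occurrences $y'$.

These polynomials have degree at most two, take nonnegative integer values, and vanish when all wires are $0$. Two wires share at most one gate. For an assignment $\mathbf x$ to the wires, put
$$\mathrm{viol}(\mathbf x)=\sum_bw_b\pi_b(\mathbf x),\qquad \mathrm{loss}(\mathbf x)=\mathrm{viol}(\mathbf x)+4^h\cdot\#\{\text{triggers with value }0\}.$$

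LEMMA 5.1. *In every assignment $\mathbf x$, at most $\ell\cdot\mathrm{loss}(\mathbf x)$ of the wires $z$ are $0$. If the formula is satisfiable, some assignment has loss $0$. If it is far, every assignment has loss at least $\rho\Gamma/(2\nu+4)$.* □

PROOF. Call a chain *broken* if its trigger is $0$, or if $\pi_b>0$ at a gate on it or at a tree gate above it. Each such cause contributes to the loss at least the number of chains that it breaks. So at most $\mathrm{loss}(\mathbf x)$ chains are broken. All wires $z$ leaving an unbroken chain are $1$, which proves the first claim.

Given a satisfying truth assignment, choose one true literal in each clause. Set the chosen occurrence wires to $1$, the other occurrence wires to $0$, and all remaining wires to $1$. The loss is $0$.

Conversely, given $\mathbf x$, make a variable true exactly when one of its positive occurrence wires is $1$. A clause is then satisfied if its wire $z$ is $1$ and the polynomials of its gate and of its variables' gates vanish. Hence at most $(\ell+1+\nu)\,\mathrm{loss}(\mathbf x)\le(\nu+2)\ell\,\mathrm{loss}(\mathbf x)$ clauses are violated. For a far formula this number is at least $\rho\Gamma\ell/2$. □

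### 5.2 From the network to records

**Groups:** Each gate and each wire $X$ becomes a *group* of $\mu_X$ records with pairwise similarity $1$. A trigger has size $q\ell$. A wire leaving a tree gate of height $j$ has size $2^j$, and every other wire has size $1$. A gate has the size of its largest wire. Thus
$$w_b\le\mu_x^2\le\mu_b^2\quad\text{for every wire }x\text{ at }b,\qquad\qquad\sum_{\text{gates }b}\mu_b^2\le15m.\tag{7}$$
For the second bound, sources and roots contribute $2m$. Each of the $h\le2\ell$ lower tree levels contributes $4\Gamma$, and the remaining gates contribute at most $5m$.

**Similarities:** Two groups are *compatible* if they are a gate and one of its wires, or two wires with a common gate. Records in incompatible groups have similarity $0$.

For a wire $x$ at a gate $b$, let $I_{bx}$ be the value of $x$ if $b$ is its head, and the complement of that value if $b$ is its tail. On $0/1$ values we can write
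$$\pi_b=\alpha_b-\sum_x\alpha_{bx}I_{bx}-\sum_{\{x,y\}}\alpha_{bxy}I_{bx}I_{by}.$$
Choose a constant $J\ge2$, depending only on $\nu$, that bounds the absolute values of these coefficients and the number of groups compatible with any group. Put $\theta=1/(4J)$ and $\delta=\theta/(2J^2)$. We prescribe the total gain between compatible groups at $b$:
$$\mathrm{gain}(b,x)=\theta\mu_x^2+\delta w_b\alpha_{bx},\qquad\mathrm{gain}(x,y)=\delta w_b\alpha_{bxy}.$$
By (7), for compatible $X,Y$ the term containing $\delta$ has absolute value at most $\delta J\min\{\mu_X,\mu_Y\}^2$. Hence $|\mathrm{gain}(X,Y)|\le2\theta\min\{\mu_X,\mu_Y\}^2$. We realize this gain by giving every pair in $X\times Y$ the similarity $\frac12\big(1+\mathrm{gain}(X,Y)/(\mu_X\mu_Y)\big)\in[0,1]$.

**Old clustering:** The *canonical* clustering $L_{\mathbf x}$ has one cluster per gate. A wire joins its head if its value is $1$ and its tail otherwise. Let $L=L_{\mathbf 0}$. Each term $\theta\mu_x^2$ is collected exactly once, so
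$$\mathrm{gain}(L_{\mathbf x})=\mathrm{gain}(L)-\delta\,\mathrm{viol}(\mathbf x).\tag{8}$$

**Increment:** For each source, insert a group of $q$ records. They have similarity $1$ to each other, $(1+\delta)/2$ to the records of that source, and $0$ to all other records. This makes $\sigma q$ insertions. Let $L^+$ extend $L$ by making each inserted group a cluster, and put $T=CC(L^+)-\delta\Gamma$.

LEMMA 5.2. *The clustering $L$ is optimal for the old records, and $\mathrm{opt}=T+\delta\min_{\mathbf x}\mathrm{loss}(\mathbf x)$. Every clustering of $V'$ with penalty at most $T+\delta\Gamma/4$ moves at least $m/2$ records.* □

PROOF. *Making groups whole:* Given a clustering of the old records or of $V'$, choose an independent uniform representative of each group. Put each whole group into the cluster of its representative. The expected penalty between groups is unchanged, and the penalty within groups becomes zero. So some outcome is no worse than the original clustering. This operation does not change whether two groups of size $1$ are together.

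*Making the clustering canonical:* To a clustering of the old records with whole groups, apply the following steps for as long as possible.

(a) If a cluster contains two incompatible groups, make the smaller one, $X$, a cluster by itself (breaking a tie arbitrarily). The gain rises by at least $\mu_X^2-J\cdot2\theta\mu_X^2\ge1/2$.

(b) If (a) does not apply and a wire $x$ lies in a cluster without a gate, move it to the cluster of its head. All other groups in these two clusters are compatible with $x$. The gain rises by at least $\theta\mu_x^2-J\cdot\delta J\mu_x^2\ge\theta/2$.

Each step moves one group and raises the gain by at least $\delta$, so the process ends. At the end, no two gates share a cluster and every wire is with one of its own gates. The result is therefore canonical. Together with (8), this shows that $L$ is optimal.

*The new optimum:* Take any clustering $R'$ of $V'$. Make its groups whole, and let $R$ be the restriction of the result to the old records. Suppose that $s$ steps turn $R$ into $L_{\mathbf x}$.

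An inserted group has gain $\delta q^2\ell=\delta4^h$ with its source, gain $-4^h$ with that source's trigger, and negative gain with every other group. So the pairs between inserted groups and other groups contribute at most $\delta4^h$ for each source that $R$ separates from its trigger. Neither (a) nor (b) brings a source and its trigger together, so all these triggers have value $1$ in $\mathbf x$. By (8),
$$CC(R')\ \ge\ CC(L^+)+\delta\,\mathrm{viol}(\mathbf x)+\delta s-\delta4^h\,\#\{\text{triggers with value }1\}\ =\ T+\delta\big(\mathrm{loss}(\mathbf x)+s\big).\tag{9}$$
Conversely, extend any $L_{\mathbf x}$ by joining an inserted group to its source when the trigger is $1$, and leaving it alone otherwise. The penalty is exactly $T+\delta\,\mathrm{loss}(\mathbf x)$. This proves the formula for $\mathrm{opt}$.

*Moves:* Suppose that $CC(R')\le T+\delta\Gamma/4$. By (9), $\mathrm{loss}(\mathbf x)+s\le\Gamma/4$. Consider the $m$ disjoint pairs formed by a chain gate and its wire $z$. All these groups have size $1$, and each pair is together in $L$. By Lemma 5.1, $L_{\mathbf x}$ separates at least $3m/4$ of the pairs. Each step affects at most one pair, and $s\le m/4$. So $R'$ separates at least $m/2$ pairs, and it must move a record of each. □

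COROLLARY 5.3. *Let $\beta=\delta\rho/(4\nu+8)$ and $\kappa=15(J+1)^2+1$. The instance, $L$, and $T$ can be computed in time $m^{O(1)}$, and $\mathrm{opt}\le\kappa m$. If the formula is satisfiable, then $\mathrm{opt}=T$. If it is far, then $\mathrm{opt}>T+\beta\Gamma$. Reaching penalty at most $T+\beta\Gamma$ requires moving at least $m/2$ records.* □

PROOF. By (7) there are $O(m)$ records, and the construction is explicit. The clustering $L^+$ pays only for pairs in compatible groups and for the $\Gamma$ pairs between inserted groups and their sources. By (7) there are at most $15(J+1)^2m$ pairs of the first kind, so $\mathrm{opt}\le\kappa m$. The other claims follow from Lemmas 5.1 and 5.2 and from $\beta\le\delta/4$. □

### 5.3 Consequences

THEOREM 5.4 (TIGHTNESS). *There are constants $c,\varepsilon_0>0$ for which the following hold, even when $L$ is optimal and the increment consists of at most $k$ insertions.*

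1. *For all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is an instance on which every $(1+\varepsilon)$-approximate clustering moves at least $F_c(k,\varepsilon)$ records.*
2. *Under Gap-ETH, no algorithm achieves ratio $1+\varepsilon$ in time $2^{F_c(k,\varepsilon)}n^{O(1)}$. This holds for each fixed $k\ge1$ with $\varepsilon$ part of the input, and for each fixed $\varepsilon\le\varepsilon_0$ with $k$ part of the input.*
3. *Unless $\mathrm P=\mathrm{NP}$, for every fixed $k\ge1$ and $a\ge0$, no polynomial-time algorithm guarantees penalty at most $\mathrm{opt}+ck\sqrt{\mathrm{opt}}+a$.* □

PROOF. Let $\varepsilon_0=\beta/\kappa$. Given $k$ and $\varepsilon\le\varepsilon_0$, let $\ell$ be the largest power of four that is at most $\varepsilon_0/\varepsilon$. Let $q$ be the largest power of two that is at most $\min\{k,2^\ell\}$, and let $\sigma=\lfloor k/q\rfloor$. Then $k/2\le\sigma q\le k$, and
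$$m\ge\tfrac14k\ell^2\min\{k,2^\ell\}\ge F_{c'}(k,\varepsilon),\qquad\text{where }c'=\varepsilon_0^2/64.$$
For $c\le c'$, it follows that $F_c(k,\varepsilon)\le(c/c')m$. Also $\varepsilon\,\mathrm{opt}\le\varepsilon\kappa m\le\beta\Gamma$. By Corollary 5.3, a $(1+\varepsilon)$-approximate clustering has penalty at most $T+\beta\Gamma$ if the formula is satisfiable, and a larger penalty if it is far.

*Item 1:* Start from a formula with one unit clause. At least $m/2$ records must move, so $c\le c'/2$ suffices.

*Item 2:* Let a formula with $m_0$ clauses be given, where $m_0$ is large. If $k$ is fixed, take $\varepsilon=\varepsilon_0/4^i$ with the smallest $i$ for which $m\ge m_0$. For large $i$, the values $q$ and $\sigma$ are constant, and $m$ grows by a factor of $16$ with each increase of $i$. If $\varepsilon$ is fixed, take the smallest $k$ for which $m\ge m_0$. For large $k$, the values $q$ and $\ell$ are constant, and $m$ is proportional to $\sigma$. In both cases $m\le16m_0$. For $c\le c'\min\{1,\zeta/32\}$, the supposed algorithm solves GAP-SAT in time $2^{\zeta m_0/2}m_0^{O(1)}$, contradicting Gap-ETH.

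*Item 3:* Let $\sigma=1$, and let $q$ be the largest power of two that is at most $k$. Take the smallest power of four $\ell$ with $2^\ell\ge q$, $m\ge m_0$, and $\beta\Gamma\ge2a$. The instance has polynomial size, and
$$\Gamma=q\sqrt m\ge\tfrac k2\sqrt{\mathrm{opt}/\kappa}.$$
For $c\le\beta/(4\sqrt\kappa)$, the permitted error is at most $\beta\Gamma$. The algorithm would therefore solve GAP-SAT. □

## 6. RELATED WORK

The model and the idea of growing a region around the increment are due to Gruenheid, Dong, and Srivastava [16]. Example 1.1 refutes the separability claim in their Theorem 3.3 and the optimality claim in their Corollary 3.16. It does not contradict their Theorem 3.15, which assumes separability, and it does not affect their algorithm that reclusters whole connected components. Mathieu, Sankur, and Schudy [21] studied insertions when existing clusters can never be split.

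For batch clustering with binary similarities, the best known ratio is that of Azizeddin and Kipouridis [2], and ratios below $24/23$ are hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [9]. Dynamic algorithms maintain ratio $1.485$ under edge updates [8], ratio $20+\varepsilon$ under record insertions [13] (improving on [11]), and a constant ratio under arbitrary record insertions and deletions [7]. These algorithms handle long sequences with very small update times and assume no starting solution. Our result addresses the question of [16], namely what one good starting solution is worth. It shows that such a solution removes the constant-factor barrier for up to $O(\log n)$ record updates.

In the algorithms literature this setting is called *reoptimization*. Exact reoptimization typically remains NP-hard, because an instance can be built one modification at a time [6]. A known argument often yields an approximation scheme when a modification changes the optimum by only a constant [5, 18]. That argument does not apply to record updates, since one record can change the optimum by $\Theta(n)$. Luo et al. [19] and Garvardt et al. [15] studied the exact search for a good clustering close to a given one, and showed that it is W[1]-hard when parameterized by the number of moves. REPAIR avoids this search because it competes only approximately with the new optimum. The fact that identical records can be kept together, used in Lemma 5.2, is familiar from critical cliques [17]. We are not aware of an earlier approximation scheme for correlation clustering under record updates.

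## 7. CONCLUSION

An optimal clustering can be repaired to within a factor $1+\varepsilon$ after $k$ record updates by moving a number of records that is independent of the size of the data. We determined this number up to the constant in $F_c(k,\varepsilon)$. Under Gap-ETH, the same function gives the optimal exponent of the running time.

These are worst-case results with large constants, and we have not evaluated the algorithms experimentally. Over a sequence of increments, the error of one repair enters the next as the excess $\eta$. Our algorithms cover binary similarities, but the instances of Section 5 use fractional ones. Whether the same lower bounds hold in the binary case remains open.
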